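# On the Decay of the Local Pooling Factor to 1/2 in Random Graphs under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Pooling (LoP) factor $\sigma$ of a network graph is the fraction of the capacity region that greedy maximal scheduling (GMS) is guaranteed to stabilize. Under primary interference, Wildman and Weber showed that $1/2\le\sigma\le2/3$ in sufficiently dense Erdős–Rényi (ER) and random geometric (RG) graphs. We locate $\sigma$ within this interval. If $d=np$ exceeds an absolute constant, an ER graph satisfies, with high probability,
$$\sigma=\frac12+\frac1{2\log_2d}+O\!\left(\frac{\log\log d}{\log^2d}\right),$$
and the order of the error term is exact for $d\le\sqrt n$. The same formula holds for every unit disk graph of large clique number, with the clique number in place of $d$. Hence RG graphs of constant mean degree have $\sigma=1/2+(1+o(1))/(2\log_2\log n)$. For ER graphs with $p\sim c/n$, we also find the limiting distribution of $\sigma$ when $c<1$, and show that $\sigma=2/3$ with high probability when $1\le c\le3.35$. Finally, we confirm the conjectured LoP threshold for RG graphs.

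*Index Terms:* local pooling; greedy maximal scheduling; primary interference; random graphs; entropy; graph lifts.

## I. Introduction

The stability region of a queueing network consists of the arrival rates that some scheduling policy can support. Tassiulas and Ephremides [1] showed that serving a maximum weight schedule in every slot supports all of them. Under primary interference, this requires a maximum weight matching in every slot.

Greedy Maximal Scheduling (GMS) is a cheaper policy that builds a maximal matching by scanning the links from the longest queue to the shortest. It always supports half of the stability region [2]. We ask how much more than half it can guarantee in a large, typical network.

### A. Related Work

Dimakis and Walrand [3] introduced Local Pooling (LoP) as a sufficient condition for GMS to be optimal. Joo *et al.* [4], [5] defined the LoP factor $\sigma$ and identified it with the efficiency of GMS under worst-case arrival processes. (GMS can do better for particular random arrivals [3].) For primary interference and maximum degree $\Delta$, they proved $\sigma\ge\Delta/(2\Delta-1)$ [4]. Birand *et al.* [6] characterized the graphs with $\sigma=1$ and computed $\sigma$ for cycles. The values $2/3$ for the six-cycle and $3/5$ for the Petersen and Desargues graphs are familiar from this literature.

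The closest work is that of Wildman and Weber [7]. For Erdős–Rényi (ER) graphs with $p\sim c/n$, they found the limit of $\mathbb P\{\sigma=1\}$ and bounded the limit of $\mathbb E[\sigma]$. For $c>1$, they showed that $1/2\le\sigma\le2/3$ with high probability. They obtained the same interval for random geometric (RG) graphs with $r^2\gg n^{-6/5}$, and conjectured that $n^{-6/5}$ is the threshold for LoP. We know of no later work that narrows these results.

Our constructions use a known family of graphs. Akbari *et al.* [8] partition the edges of odd graphs and their bipartite analogues into dominating induced matchings. Lužar *et al.* [9] show that a $k$-regular graph splits into $2k-1$ induced matchings exactly when it covers the Kneser graph $K(2k-1,k-1)$. Such a graph therefore has exponentially many vertices.

### B. Motivation & Contributions

The interval $[1/2,2/3]$ does not say whether GMS keeps a fixed advantage over an arbitrary maximal matching as the network becomes denser. The degree bound guarantees an advantage of order $1/\Delta$ only. We show that the advantage does vanish, but at a logarithmic rate, and we find the leading constant.

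In §II, we show that a graph with $\sigma$ close to $1/2$ must be exponentially large, with the optimal exponent (Prop. 1). This extends the size consequence of [9] to arbitrary graphs and arbitrary mixtures of maximal matchings. The proof is in the spirit of entropy proofs of the edge-isoperimetric inequality for the cube, and of lower bounds for two-query locally decodable codes [10].

In §III, we determine $\sigma-1/2$ asymptotically for ER graphs, uniformly from large constant degree up to the complete graph (Thm. 1). We also obtain exact limits for $p\sim c/n$ below the 3-core threshold $c_3\approx3.351$ (Thm. 2). Constant degrees between these two ranges remain open.

In §IV, we treat all unit disk graphs of large clique number (Thm. 3), deduce the asymptotics for RG graphs of growing clique number (Thm. 4), and prove the conjecture of [7] (Thm. 5). §V concludes, and the Appendix contains the longer proofs.

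## II. Model & Definitions

The ER graph $G_{n,p}$ has $n$ vertices, and each edge is present independently with probability $p=p(n)$. A *unit disk graph* has points of the plane as vertices, two being adjacent when their distance is less than a common radius $r$. The RG graph $G_{n,r}$ is the unit disk graph on $n$ independent uniform points of the unit square, with $r=r(n)\le1$. Interference is primary throughout, so schedules are matchings.

We write $\log$ for $\log_2$, $\omega(G)$ for the clique number, and $f\ll g$ for $f=o(g)$. An event holds a.a.s. if its probability tends to $1$ as $n\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### A. The LoP Factor

Let $L$ be a graph with at least one edge and no isolated vertex. Write $\mathrm{Co}(L)$ for the convex hull of the indicator vectors of its maximal matchings.

**Definition 1** (LoP Factor [4], [5]). $\sigma(G)$ is the least $\sigma$ such that $\nu\le\sigma\mu$ coordinatewise, for some such subgraph $L\subseteq G$ and some $\mu,\nu\in\mathrm{Co}(L)$. An edgeless graph has $\sigma=1$.

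Clearly $\sigma(G)\le\sigma(H)$ when $H\subseteq G$. A maximal matching restricts to a maximal matching of each component, so the minimizing $L$ can be taken connected. Let $M$ be a random maximal matching of this $L$ with $\mathbb P\{e\in M\}=\nu_e$. We call $(L,M)$ a *witness*, and write $\ell(u)=\sum_{e\ni u}\nu_e$ for the probability that $M$ covers $u$.

**Lemma 1** (Witness Bounds). *Let $\sigma=\sigma(G)$. Every edge $uv$ of a witness satisfies*
$$1-\sigma+\nu_{uv}\le\ell(u)\le\sigma,\qquad \nu_{uv}\le\mathbb P\{M\text{ covers }u\text{ and }v\}\le2\sigma-1.$$
*If $L$ has minimum degree $\delta$, then $\sigma\ge\delta/(2\delta-1)$.*

*Proof:* We have $\ell(u)\le\sigma\sum_{e\ni u}\mu_e\le\sigma$. By maximality, $M$ covers $u$ or $v$, so it covers both with probability $\ell(u)+\ell(v)-1$. This probability is at least $\nu_{uv}$, which gives the displayed bounds. Summing $\ell(u)-\nu_{uv}\ge1-\sigma$ over the edges at a vertex $u$ of degree $\delta$ gives $(\delta-1)\sigma\ge\delta(1-\sigma)$. ∎

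The last assertion is a minimum-degree form of the bound in [4]. In particular $\sigma>1/2$, and we may define
$$\kappa(G)=\frac1{2\sigma(G)-1},\qquad\text{so that}\qquad\sigma(G)=\frac12+\frac1{2\kappa(G)}.$$

### B. Graphs with Small LoP Factor

**Lemma 2** ($\sigma$-LoP of Cycles [6]). *For $j\ge3$, $\sigma(C_j)=\lceil j/3\rceil/\lfloor j/2\rfloor$.*

*Proof:* By Lem. 1, proper subgraphs give no value below $1$. The maximal matchings of $C_j$ have between $\lceil j/3\rceil$ and $\lfloor j/2\rfloor$ edges, so summing $\nu\le\sigma\mu$ over all edges gives the lower bound. Averaging the rotations of a smallest and of a largest maximal matching attains it. ∎

The *middle levels graph* $H_k$ joins each $(k-1)$-subset of $\{1,\dots,2k-1\}$ to the $k$-subsets containing it. It is bipartite and $k$-regular, with
$$N_k=\binom{2k}{k}=\Theta(4^k/\sqrt k)$$
vertices. A *lift* of a graph replaces each vertex by $m\ge1$ copies, and each edge by a perfect matching between the two sets of copies. The cycles $C_{6m}$ used in [7] are the connected lifts of $H_2$, and $H_3$ is the Desargues graph.

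**Lemma 3** ($\sigma$-LoP of Lifts). *If $G$ contains a lift of $H_k$, then $\kappa(G)\ge2k-1$.*

*Proof:* As in [8], [9], give color $i$ to each edge $\{A,A\cup\{i\}\}$ and to its copies in the lift. Color $i$ is a matching. It covers the copies of the $(k-1)$-sets that avoid $i$ and of the $k$-sets that contain $i$. Every edge has such an endpoint, so the matching is maximal. Averaging the colors gives $\nu\equiv1/(2k-1)$.

The lift is regular and bipartite, so it splits into $k$ perfect matchings, whose average is $\mu\equiv1/k$. Hence $\sigma(G)\le k/(2k-1)$. ∎

### C. The Size of a Witness

Suppose $\kappa(G)\ge t\ge64$, put $\varepsilon=1/t$, and fix a witness $(L,M)$.

**Definition 2** (Heavy Set). A nonempty set $S\subseteq V(L)$ is *heavy* if
$$W(S):=2\sum_{e\in E(L[S])}\nu_e\ \ge\ \left(\tfrac12-\varepsilon\right)|S|.$$

The set $V(L)$ is heavy, because Lem. 1 gives $\ell(u)\ge(1-\varepsilon)/2$ for every $u$.

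**Proposition 1** (Size of Heavy Sets). *Every heavy set satisfies $\log|S|\ge t-7\log t$.*

*Proof:* See App. B. ∎

**Corollary 1** ($\sigma$-LoP of Complete Graphs and Switches). *For large $n$, both $G=K_n$ and $G=K_{n,n}$ satisfy*
$$\tfrac13\log\log n\le\kappa(G)-\log n\le8\log\log n.$$

*Proof:* For the upper bound, apply Prop. 1 with $t=\kappa(G)$ and $S=V(L)$. For the lower bound, take the largest $k$ with $N_k\le n$. Then $H_k\subseteq G$ and $2k=\log n+\frac12\log\log n+O(1)$, so Lem. 3 applies. ∎

## III. ER Graphs

We first treat large mean degree, where $np$ takes the role that $n$ has in Cor. 1. We then give exact limits at small mean degree.

### A. Large Mean Degree

A sparse ER graph a.a.s. contains no copy of $H_k$ for any fixed $k\ge3$. It can nevertheless contain a large lift.

**Proposition 2** (Lifts in $G_{n,p}$). *Let $k=k(n)\ge3$. Then $G_{n,p}$ a.a.s. contains a lift of $H_k$ under either of the following conditions:*

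*i) $np\ge4000N_k\ln n$;*

*ii) $np\ge4000N_k\ln k$ and $N_k\le\sqrt n$.*

*Proof:* See App. C. ∎

Our main result shows that no other subgraph is substantially worse for GMS.

**Theorem 1** ($\sigma$-LoP Asymptotics in $G_{n,p}$). *There is an absolute constant $d_0$ such that, whenever $d=np(n)\ge d_0$, a.a.s.*
$$\log d-\log\log d\ \le\ \kappa(G_{n,p})\ \le\ \log d+22\log\log d.\tag{1}$$
*If also $d\le\sqrt n$, then a.a.s. $\kappa(G_{n,p})\ge\log d+\frac13\log\log d$, and hence*
$$\sigma(G_{n,p})=\frac12+\frac1{2\log d}-\Theta\!\left(\frac{\log\log d}{\log^2d}\right).\tag{2}$$

*Proof:* See App. D. ∎

Since $\sigma$ is bounded, Thm. 1 also controls its mean. For $p\sim c/n$ with $c>d_0$, both $\liminf\mathbb E[\sigma]$ and $\limsup\mathbb E[\sigma]$ have the form (2) with $d=c$. In this range, [7, Thm. 3] gives the interval $[1/2,2/3]$.

### B. Small Mean Degree

The threshold for a nonempty 3-core [11] is
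$$c_3=\min_{x>0}\frac{x}{1-e^{-x}(1+x)}=3.3509\ldots$$

**Theorem 2** (Limiting Law of $\sigma$ in $G_{n,p}$). *Let $p\sim c/n$.*

*i) If $0<c<1$, then a.a.s. $\sigma(G_{n,p})\ge2/3$. For each $y\in[2/3,1)$,*
$$\lim_{n\to\infty}\mathbb P\{\sigma(G_{n,p})>y\}=F_c(y):=\exp\Bigg(-\sum_{j\ge3:\ \lceil j/3\rceil\le y\lfloor j/2\rfloor}\frac{c^j}{2j}\Bigg).$$
*Consequently $\mathbb E[\sigma(G_{n,p})]\to\frac23+\int_{2/3}^1F_c(y)\,dy$.*

*ii) If $1\le c<c_3$, then a.a.s. $\sigma(G_{n,p})=2/3$.*

*Proof:* See App. E. ∎

As $y\uparrow1$, $F_c(y)$ tends to the threshold distribution function of [7, Thm. 2]. Part ii) shows that the upper bound $2/3$ is attained well beyond the appearance of the giant component.

## IV. RG Graphs

In geometric graphs, the LoP factor is governed by the largest clique. We treat growing cliques first and bounded cliques second.

### A. Large Cliques

**Theorem 3** ($\sigma$-LoP in Unit Disk Graphs). *There is an absolute constant $\omega_0$ such that every unit disk graph $G$ with $\omega=\omega(G)\ge\omega_0$ satisfies*
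$$\tfrac13\log\log\omega\le\kappa(G)-\log\omega\le10\log\log\omega.$$

*Proof:* See App. F. ∎

For RG graphs, put
$$\lambda=nr^2,\qquad\Lambda=\lambda+\frac{\ln n}{\ln(2+(\ln n)/\lambda)}.$$

**Theorem 4** ($\sigma$-LoP Asymptotics in $G_{n,r}$). *If $\Lambda\to\infty$, then a.a.s.*
$$\sigma(G_{n,r})=\frac12+\frac1{2\log\Lambda}-\Theta\!\left(\frac{\log\log\Lambda}{\log^2\Lambda}\right).$$

*Proof:* By Lem. 6 in App. A, a.a.s. $\omega(G_{n,r})=\Theta(\Lambda)$. Apply Thm. 3. ∎

Suppose $\lambda$ lies between a positive constant and a constant multiple of $\ln n$. This range includes the percolation and connectivity thresholds. Then $\log\Lambda\sim\log\log n$, so a.a.s.
$$\sigma(G_{n,r})=\frac12+\frac{1+o(1)}{2\log\log n}.$$
Thus the two models differ at constant mean degree. The LoP factor tends to $1/2$ in RG graphs, while it stays bounded away from $1/2$ in ER graphs.

### B. Bounded Cliques

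**Theorem 5** (First Thresholds for $\sigma$ in $G_{n,r}$). *A.a.s.,*
$$\sigma(G_{n,r})=\begin{cases}1,&r^2\ll n^{-6/5},\\2/3,&n^{-6/5}\ll r^2\ll n^{-10/9},\\3/5,&n^{-10/9}\ll r^2\ll n^{-11/10}.\end{cases}$$

*Proof:* See App. G. ∎

Together with monotonicity, the first two cases prove [7, Conj. 1].

## V. Conclusion

Under primary interference, the guaranteed advantage of GMS over $1/2$ is asymptotic to $1/(2\log_2d)$ in ER graphs of growing mean degree $d$. It is asymptotic to $1/(2\log_2\omega)$ in unit disk graphs of growing clique number $\omega$. In both cases, the middle levels graphs and their lifts are asymptotically the worst subgraphs.

Two questions remain. We have not determined the coefficient of the $\log\log$ term in $\kappa$; our constructions suggest $1/2$. We also do not know whether $\sigma(G_{n,c/n})$ drops below $2/3$ as soon as $c>c_3$.

## Appendix

### A. Ancillary Lemmas

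Lem. 4 is used for Prop. 1, Lem. 5 for Thm. 1, and Lem. 6 for Thm. 4.

The first two lemmas use the setting of §II-C. Fix a heavy set $S$ and put
$$s=|S|,\qquad W=W(S),\qquad\theta=1-\varepsilon,\qquad J=\lceil t\ln t\rceil.$$
Since $t\ge64$, we have $\theta^J\le1/t$ and $\varepsilon J\le\log t$.

An *arc* is an ordered pair $a=(u,v)$ in $S$ with $uv\in E(L)$ and $\nu_{uv}>0$. Its *tail* is $u$ and its *head* is $v$. The masses $\pi_a=\nu_{uv}/W$ form a probability distribution on the arcs.

A *round* consists of an independent copy of $M$ and some independent coins. The round *cuts* every arc whose two ends are both covered. By Lem. 1, this has probability at most $\varepsilon$. The coins cut further arcs, with probabilities chosen so that every arc is cut with probability exactly $\varepsilon$. An arc that is not cut has exactly one covered end.

After $j$ rounds, each vertex $u$ has a word $x(u)\in\{0,1\}^j$ recording the rounds in which it was covered. Let $s_y$ be the number of vertices of $S$ with word $y$. An arc is *alive* if it has not been cut, which has probability $\theta^j$. The two ends of an alive arc have complementary words.

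**Lemma 4** (Entropy Growth). *After $J$ rounds,*
$$\Psi:=\sum_{a=(u,v)}\pi_a\,\mathbb E\left[\log\frac{s}{s_{x(u)}}\ \Big|\ a\text{ alive}\right]\ge t-7\log t.$$

*Proof:* Let $\phi(x)=x\log(1/x)$, with $\phi(0)=0$. After $j$ rounds, let $A_y$ be the set of alive arcs whose tail has word $y$. Put $m_y=\pi(A_y)$ and $Z=\sum_ym_y$, so that $\mathbb E[Z]=\theta^j$. Define
$$\Phi_j=\theta^{-j}\,\mathbb E\sum_y\phi(m_y),\qquad\Phi_0=0.$$

Condition on the first $j$ rounds. The next round divides $A_y$ into uncut arcs with covered tail, uncut arcs with covered head, and cut arcs. Call their shares of the mass $\alpha_y$, $\beta_y$ and $q_y$. The conditional mean of $q_y$ is $\varepsilon$. Since $\phi(m\alpha)=\alpha\phi(m)+m\phi(\alpha)$,
$$\Phi_{j+1}-\Phi_j=\theta^{-j-1}\Gamma_j,\qquad\Gamma_j:=\mathbb E\sum_ym_y\big(\phi(\alpha_y)+\phi(\beta_y)\big)\ge0.\tag{3}$$

Let $g(x,x')=xx'/(x+x')$ on $[0,\infty)^2$, with $g(0,0)=0$. This function is nondecreasing, concave and homogeneous of degree one, and hence superadditive. Its two partial derivatives sum to at most $1$. The binary entropy function satisfies $h(x)\ge4x(1-x)$. Therefore, when $\alpha+\beta+q=1$,
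$$\phi(\alpha)+\phi(\beta)\ge4g(\alpha,\beta)\ge4g(\alpha+q,\beta+q)-4q.\tag{4}$$

Let $\pi^+(u)$ and $\pi^-(v)$ be the masses, after $j$ rounds, of the alive arcs with tail $u$ and with head $v$. Let $M'$ be the matching of round $j+1$, and consider the arcs $(u,v)\in A_y$ with $uv\in M'$. Their tails are distinct, and so are their heads.

For each such arc $(u,v)$, all alive arcs with tail $u$ lie in $A_y$ and have a covered tail. They therefore count toward $\alpha_y+q_y$. Likewise, all alive arcs with head $v$ lie in $A_y$ and count toward $\beta_y+q_y$. Monotonicity and superadditivity give
$$m_y\,g(\alpha_y+q_y,\beta_y+q_y)\ge\sum_{(u,v)\in A_y,\ uv\in M'}g\big(\pi^+(u),\pi^-(v)\big).$$
Sum over $y$ and average over $M'$. The right side becomes
$$W\sum_{a=(u,v)\text{ alive}}\pi_a\,g\big(\pi^+(u),\pi^-(v)\big)\overset{(a)}{\ge}\frac{WZ^2}{2s}\overset{(b)}{\ge}\frac{1-2\varepsilon}{4}Z^2.\tag{5}$$
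Here $(a)$ is the Cauchy–Schwarz inequality together with
$$\sum_{a=(u,v)\text{ alive}}\pi_a\left(\frac1{\pi^+(u)}+\frac1{\pi^-(v)}\right)\le2s,$$
and $(b)$ holds because $S$ is heavy.

From (4), (5) and $\mathbb E[Z^2]\ge\theta^{2j}$, we obtain $\Gamma_j\ge(1-2\varepsilon)\theta^{2j}-4\varepsilon\theta^j$. By (3),
$$\Phi_{j+1}-\Phi_j\ge\theta^{-j}\Gamma_j\ge(1-2\varepsilon)\theta^j-4\varepsilon.$$
Summing over $j<J$ yields
$$\Phi_J\ge(1-2\varepsilon)(t-1)-4\varepsilon J\ge t-3-4\log t.$$

It remains to pass from arc masses to vertex counts. We have $\Psi=\theta^{-J}\,\mathbb E\sum_ym_y\log(s/s_y)$, where the sum is over words with $m_y>0$. Since $\theta^{-J}\,\mathbb E\sum_ym_y=1$, Jensen's inequality gives
$$\Phi_J-\Psi=\theta^{-J}\,\mathbb E\sum_ym_y\log\frac{s_y}{s\,m_y}\le\log\Big(\theta^{-J}\,\mathbb E\sum_y\frac{s_y}{s}\Big)\le J\log\frac1\theta\le2\log t.$$
Hence $\Psi\ge t-3-6\log t\ge t-7\log t$. ∎

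The next lemma turns this bound into a certificate with only $2J$ bits per vertex. Consider any set $S$ of $s$ vertices and any labeling $z:S\to\{0,1\}^{J\times2}$. For $\rho\in\{1,2\}^J$, let $z^\rho(u)$ be the word that takes entry $\rho_j$ from row $j$ of $z(u)$. Let $s^\rho(u)$ count the vertices $u'\in S$ with $z^\rho(u')=z^\rho(u)$. Define
$$Q_z(u,v)=2^{-J}\sum_\rho\frac{s}{s^\rho(u)}\,\mathbf 1\{z^\rho(u)\text{ and }z^\rho(v)\text{ are complementary}\},$$
and put $w_z(uv)=1+Q_z(u,v)+Q_z(v,u)$. For each $v$ we have $\sum_uQ_z(u,v)\le s$. Thus every labeling satisfies
$$\sum_{\{u,v\}\subseteq S}w_z(uv)\le2s^2.\tag{6}$$

**Lemma 5** (Labeling of a Heavy Set). *If $S$ is heavy, some labeling $z$ satisfies*
$$\sum_{a=(u,v)}\pi_a\log w_z(uv)\ge t-10\log t.$$

*Proof:* Take a $J\times2$ array of independent rounds, and let $z(u)$ record those that cover $u$. Fix an arc $a=(u,v)$. Let $E_a$ be the event that no row has both of its rounds cutting $a$. Its probability is $(1-\varepsilon^2)^J\ge1-\varepsilon\log t$, the same for all arcs. The number $F$ of rows containing a round that cuts $a$ satisfies
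$$\mathbb E[F\mid E_a]=\frac{2\varepsilon J}{1+\varepsilon}\le2\log t.$$

On $E_a$, exactly $2^{J-F}$ choices of $\rho$ select only rounds that do not cut $a$. For each of them, $z^\rho(u)$ and $z^\rho(v)$ are complementary. Choose $\rho$ uniformly among these choices. By concavity of the logarithm,
$$\log w_z(uv)\ge-F+\mathbb E_\rho\log\frac{s}{s^\rho(u)}.$$

Given which rounds cut $a$ and given $\rho$, the selected rounds are independent, and each is distributed as a round conditioned not to cut $a$. This is the distribution in Lem. 4. Hence
$$\sum_a\pi_a\,\mathbb E[\log w_z(uv)\mid E_a]\ge\Psi-2\log t\ge t-9\log t\ge0.$$
Since $w_z\ge1$ always,
$$\mathbb E\sum_a\pi_a\log w_z(uv)\ge(1-\varepsilon\log t)(t-9\log t)\ge t-10\log t.$$
Some outcome $z$ is at least as good as the mean. ∎

The last lemma is a standard occupancy estimate; see [12] for sharper results.

**Lemma 6** (Clique Number of $G_{n,r}$). *If $\Lambda\to\infty$, then a.a.s. $\omega(G_{n,r})=\Theta(\Lambda)$.*

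*Proof:* Divide the square into $B=\lceil2/r\rceil^2$ equal square cells. Their side lies in $[r/3,r/2]$, and the mean cell count $\tau=n/B$ lies in $[\lambda/9,\lambda/4]$. Each cell spans a clique, and each clique meets at most $16$ cells. So the largest cell count $Y$ satisfies $Y\le\omega\le16Y$.

Multinomial counts are negatively associated [13]. In particular, the probability that all counts are below $j$ is at most the product of the individual probabilities. Binomial estimates then give
$$\mathbb P\{Y\ge j\}\le B(e\tau/j)^j,\qquad\mathbb P\{Y<j\}\le\exp\!\big(-B(\tau/j)^je^{-2\tau}\big),\tag{7}$$
the first for all integers $j\ge1$ and the second for $1\le j\le n$. The hypothesis implies $\lambda\ge n^{-o(1)}$, so $B\le n^2$ for large $n$.

If $\lambda\ge\ln n$, then $\Lambda=\Theta(\lambda)$. We always have $Y\ge\tau$, and (7) gives $\mathbb P\{Y\ge\lceil3\lambda\rceil\}\le Bn^{-3}$.

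If $\lambda<\ln n$, put $\zeta=2+(\ln n)/\lambda\ge3$ and
$$\Lambda'=\frac{\ln n}{\ln\zeta}=\lambda\frac{\zeta-2}{\ln\zeta}=\Theta(\Lambda).$$
For $j=\lceil6\Lambda'\rceil$, we have $j/(e\tau)\ge\sqrt\zeta$, so $\mathbb P\{Y\ge j\}\le Bn^{-3}$. For $j=\lfloor\Lambda'/9\rfloor$, we have $j/\tau\le\zeta$, so
$$B(\tau/j)^je^{-2\tau}\ge\frac n{\ln n}\,n^{-1/9}\,n^{-1/2}\to\infty.$$
By (7), a.a.s. $Y\ge j$. ∎

### B. Prop. 1 (Size of Heavy Sets)

*Proof:* Since $s_{x(u)}\ge1$, we have $\Psi\le\log|S|$. Apply Lem. 4. ∎

### C. Prop. 2 (Lifts in $G_{n,p}$)

*Proof:* Write $N=N_k$ and $m=2\lfloor n/(4N)\rfloor\ge n/(4N)$. Put $D=1000\ln n$ in case i) and $D=1000\ln k$ in case ii). By monotonicity, we may lower $p$ so that $mp=D$. We have $m\ge D$ in case i) and $m\ge\sqrt n/4$ in case ii). So in both cases, for large $n$,
$$m\ge1000\ln n,\qquad Nk\le n^2,\qquad(4e/m)^{D/4-6}\le n^{-4}.\tag{8}$$

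To each vertex $x$ of $H_k$, assign a *class* $V_x$ and a *reserve* $V'_x$. These sets have size $m$ and are pairwise disjoint. Write $x\sim y$ for adjacency in $H_k$. We use the Chernoff bound that a binomial variable of mean $b$ falls below $b/2$ with probability at most $e^{-b/8}$.

*Step 1: cleaning the classes.* We find sets $U_x\subseteq V_x$ of size at least $m/2$, such that every vertex of $U_x$ has at least $D/4$ neighbors in $U_y$ for each $y\sim x$.

Call $v\in V_x$ *poor* if it has fewer than $D/2$ neighbors in some $V_y$ with $y\sim x$. This has probability at most $ke^{-D/8}$. In case i), a.a.s. no vertex is poor, and we take $U_x=V_x$.

In case ii), we delete vertices one at a time for as long as possible. A vertex of $V_x$ may be deleted if it is poor, or if it has two already deleted neighbors in a single class $V_y$ with $y\sim x$. For each deleted vertex that is not poor, fix two such neighbors and call them its *causes*. Every surviving vertex keeps at least $D/2-1\ge D/4$ neighbors in each adjacent class. Put
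$$\gamma=\frac1{100kD^2},\qquad R=\lfloor\gamma m\rfloor,\qquad\eta=k^{1/2}e^{-D/16}\le\frac\gamma{100}.$$
Since $k\le\log n$, we have $R\ge n^{1/3}$ for large $n$. It suffices to show that a.a.s. no class loses $R$ vertices. We use the standard device of counting trees that explain a failure (compare [14]).

Stop at the first time that some class has lost $R$ vertices. Grow an ordered binary forest whose $R$ roots carry these vertices in increasing order. Visit its nodes in breadth-first order:

- A node whose vertex appeared at an earlier node is a *repeat leaf*.
- Any other node whose vertex is poor is a *poor leaf*.
- Every remaining node gets two children, which carry its causes.

Each vertex is a parent at most once, so the forest is finite. A parent was deleted after its children, so the parent–child pairs are distinct edges of the graph. The forest uses at most $R$ distinct vertices from each class.

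Fix a forest shape with $i$ internal nodes, $b$ poor leaves and $f$ repeat leaves. The number of assignments of vertices with these properties is at most
$$N\binom mR\,k^i\,m^{2i-f}R^f.$$
For a fixed assignment, the required edges are present with probability $p^{2i}$. At least half of the $b$ distinct vertices at poor leaves lie over the same side of the bipartite graph $H_k$. For these vertices, being poor depends on disjoint sets of edges. Thus all $b$ vertices are poor with probability at most $\eta^b$.

The first of these events is increasing and the second is decreasing. By Harris's inequality [15], both occur with probability at most $p^{2i}\eta^b$.

Give a tree shape the weight $(kD^2)^i\eta^b\gamma^f$, and let $T$ be the total weight of the finite tree shapes whose root is not a repeat leaf. The failure probability is then at most $N\binom mRT^R$. The total weight $T_h$ of those shapes of height at most $h$ obeys
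$$T_0=\eta,\qquad T_{h+1}=\eta+kD^2(T_h+\gamma)^2.$$
Induction gives $T_h\le\gamma/100+4kD^2\gamma^2=\gamma/20$, so $T\le\gamma/20$. Since $R\ge\gamma m/2$, the failure probability is at most $n(e/10)^R=o(1)$.

*Step 2: equalizing the sizes.* Step 1 exposed no edge at a reserve vertex. Each vertex of $V'_x$ has at least $D/4$ neighbors in every $U_y$ with $y\sim x$ with probability at least $1-ke^{-D/16}\ge3/4$, independently of the others. By Hoeffding's inequality, every reserve contains $m/2$ such vertices, except with probability at most $Ne^{-m/8}=o(1)$.

Use these vertices to enlarge each $U_x$ to a set $U^*_x$ of size exactly $m$. For $x\sim y$, the bipartite graph between $U^*_x$ and $U^*_y$ now has minimum degree at least $D/4$.

*Step 3: finding the matchings.* Suppose one of these bipartite graphs has no perfect matching. Since $m$ is even, Hall's theorem gives a set $X$ on one side, of size $j\le m/2$, whose neighborhood lies in a set $X'$ of size $j$ on the other side. We exclude this by a union bound over all subsets of $V_x\cup V'_x$ and $V_y\cup V'_y$, for each ordered pair $x\sim y$.

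If $j\le m/100$, we use the fact that $X$ and $X'$ are joined by at least $Dj/4$ edges. Put $\xi=4ej/m<1/9$. The probability that such sets exist is at most
$$(2em/j)^{2j}\,\xi^{Dj/4}\overset{(a)}{\le}\xi^{(D/4-6)j}\overset{(b)}{\le}(4e/m)^{D/4-6}\le n^{-4},$$
where $(a)$ uses $2em/j=8e^2/\xi\le\xi^{-3}$, and $(b)$ holds because $(4ej/m)^j$ decreases in this range.

If $j>m/100$, then $X$ sends no edge to some set of at least $m/2$ vertices on the other side. The probability that such sets exist is at most $16^me^{-Dm/200}\le e^{-2m}$.

By (8), these bounds sum to $o(1)$ over all $j$ and all pairs $x\sim y$. So a.a.s. all the perfect matchings exist, and their union is a lift of $H_k$. ∎

### D. Thm. 1 ($\sigma$-LoP Asymptotics in $G_{n,p}$)

*Proof:* We begin with the lower bounds on $\kappa$. If $d\le\sqrt n$, take the largest $k$ with $4000N_k\ln k\le d$. Then Prop. 2 ii) applies, and
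$$2k=\log d+\tfrac12\log\log d-\log\log\log d+O(1).$$
If $d>\sqrt n$, take the largest $k$ with $8000N_k\ln d\le d$. Then Prop. 2 i) applies, and
$$2k=\log d-\tfrac12\log\log d+O(1).$$
For large $d_0$, Lem. 3 gives both claimed lower bounds.

For the upper bound, put $t=\log d+22\log\log d$, $\varepsilon=1/t$ and $J=\lceil t\ln t\rceil$. Choose $d_0$ large enough that $t\ge64$ and $21\log t<22\log\log d$. Write $G=G_{n,p}$.

Fix a set $S$ of $s$ vertices and a labeling $z:S\to\{0,1\}^{J\times2}$. The weights $w_z$ are then deterministic. Independence of the edges and (6) give
$$\mathbb E\prod_{uv\in E(G[S])}\left(1+\frac{w_z(uv)}{ps}\right)=\prod_{\{u,v\}\subseteq S}\left(1+\frac{w_z(uv)}{s}\right)\le e^{2s}.$$
There are at most $(en/s)^s4^{Js}$ pairs $(S,z)$ with $|S|=s$. By Markov's inequality, the probability that the product exceeds $e^{2s}4^{Js}(en/s)^{2s}$ for some pair is at most
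$$\sum_{s=1}^n\left(\frac s{en}\right)^s=o(1).$$
So a.a.s., simultaneously for all $(S,z)$,
$$\sum_{uv\in E(G[S])}\log\left(1+\frac{w_z(uv)}{ps}\right)\le s\left(2J+6+2\log\frac ns\right).\tag{9}$$

Suppose that (9) holds and that $\kappa(G)\ge t$. Take a witness, let $S=V(L)$, and take $z$ from Lem. 5. By Lem. 1, the two arcs of an edge have total mass $2\nu_{uv}/W\le5\varepsilon/s$. Hence
$$\begin{aligned}t-10\log t&\le\sum_{a=(u,v)}\pi_a\log w_z(uv)\\&\overset{(a)}{\le}\log(ps)+\frac{5\varepsilon}s\sum_{uv\in E(G[S])}\log\left(1+\frac{w_z(uv)}{ps}\right)\\&\overset{(b)}{\le}\log d-(1-10\varepsilon)\log\frac ns+10\varepsilon J+30\varepsilon\\&\overset{(c)}{\le}\log d+11\log t,\end{aligned}$$
where $(a)$ uses $w_z\le ps\,(1+w_z/(ps))$, $(b)$ is (9), and $(c)$ uses $\varepsilon\le1/64$ and $\varepsilon J\le\log t$. It follows that $t\le\log d+21\log t<t$, a contradiction. This proves (1), and (2) follows from $\sigma=1/2+1/(2\kappa)$. ∎

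### E. Thm. 2 (Limiting Law of $\sigma$ in $G_{n,p}$)

*Proof:* We use three known facts for $p\sim c/n$.

- The numbers of cycles of finitely many fixed lengths $j$ converge jointly to independent Poisson variables with means $c^j/(2j)$ [16, Cor. 4.9].
- If $c<1$, then a.a.s. every component contains at most one cycle [16].
- If $c<c_3$, then a.a.s. there is no subgraph of minimum degree at least $3$ [11].

By the third fact and Lem. 1, a.a.s. $\sigma\ge2/3$ whenever $c<c_3$.

Let $c<1$. A witness for $\sigma<1$ is connected and has minimum degree at least $2$. By the second fact, a.a.s. it must be a cycle. So a.a.s., for $y<1$, we have $\sigma>y$ exactly when there is no cycle $C_j$ with $\sigma(C_j)\le y$. The expected number of cycles longer than $K$ is at most $\sum_{j>K}(np)^j/(2j)$. This tends to $0$ as $K\to\infty$, uniformly for large $n$. The first fact and Lem. 2 now give the limit $F_c(y)$. The limit of the mean follows by bounded convergence.

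Let $c\ge1$. The series $\sum_jc^{6j}/(12j)$ diverges, so the first fact shows that a.a.s. some $C_{6j}$ is present, as in [7]. Hence $\sigma\le2/3$ by Lem. 2. ∎

### F. Thm. 3 ($\sigma$-LoP in Unit Disk Graphs)

*Proof:* The lower bound follows from $K_\omega\subseteq G$ and Cor. 1.

For the upper bound, put $t=\kappa(G)$, which is at least $64$ when $\omega_0$ is large. Take a witness $(L,M)$, and lay down a uniformly shifted square grid of side $2tr$. The ends of an edge fall in different cells with probability at most $2r/(2tr)=\varepsilon$. The cells partition $V(L)$ into nonempty sets $S$ with
$$\mathbb E\sum_SW(S)\ge(1-\varepsilon)W(V(L))\ge\frac{(1-\varepsilon)^2}2|V(L)|\ge\left(\tfrac12-\varepsilon\right)|V(L)|.$$
So for some shift, one of these sets $S$ is heavy.

Its cell is covered by $\lceil4t\rceil^2\le25t^2$ squares of side $r/2$, each of which spans a clique. Hence $|S|\le25t^2\omega$. By Prop. 1, $t\le\log\omega+9\log t+5$. For large $\omega$, this gives $t\le\log\omega+10\log\log\omega$. ∎

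### G. Thm. 5 (First Thresholds for $\sigma$ in $G_{n,r}$)

*Proof:* Fix $m\ge2$. A connected set of $m+1$ vertices lies within distance $mr$ of any one of its members. So the expected number of such sets is at most $n(\pi m^2nr^2)^m$. If $r^2\ll n^{-(m+1)/m}$, then a.a.s. every component has at most $m$ vertices, and $\sigma\ge\sigma(K_m)$.

Now suppose $r^2\gg n^{-m/(m-1)}$. By monotonicity, we may assume $\lambda\le1$. Then $B\tau^m=n\tau^{m-1}\to\infty$. By (7), which does not require $\Lambda\to\infty$, some cell a.a.s. holds $m$ points. Hence $\sigma\le\sigma(K_m)$.

It remains to show that
$$\sigma(K_5)=1,\qquad\sigma(K_6)=\sigma(K_9)=2/3,\qquad\sigma(K_{10})=3/5.$$

By [6, Thm. 3.1], $\sigma<1$ requires one of two subgraphs: a cycle of length $6$ or at least $8$, or two cycles with lengths in $\{5,7\}$ joined by a path, possibly of length zero. Each has at least six vertices, so $\sigma(K_5)=1$.

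Lem. 2 gives $\sigma(K_6)\le2/3$. The edges of the Petersen graph split into five maximal matchings [8], and each edge lies in two of its six perfect matchings. Taking $\nu\equiv1/5$ and $\mu\equiv1/3$ gives $\sigma(K_{10})\le3/5$.

Finally, consider any witness with $\sigma<2/3$. By Lem. 1, $L$ has minimum degree at least $3$. It has no triangle, because $M$ always covers two vertices of a triangle, while $\ell(u)<2/3$ for every $u$. In particular, $L$ has at least six vertices.

If $M$ leaves a vertex uncovered, then the neighbors of that vertex lie on distinct edges of $M$. Otherwise $M$ is perfect. In either case $M$ has at least three edges, so
$$\sigma\,|V(L)|\ge\sum_u\ell(u)\ge6.$$
This is impossible when $|V(L)|\le9$, and it gives $\sigma\ge3/5$ when $|V(L)|=10$. Hence $\sigma(K_9)\ge2/3$ and $\sigma(K_{10})\ge3/5$. ∎
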